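# Plateau Phenomenon in Gradient Flow Training of ReLU Networks: A Short Proof and Explicit Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ainsworth and Shin showed that, while the activation pattern of a univariate two-layer ReLU network is unchanged, gradient flow drives the loss towards a constant level between two exponential envelopes. We give a short proof of their theorem that needs no rank computation, matrix inversion or matrix norm estimate. Positivity of the decay rate is obtained by looking at a single neuron. A separate telescoping argument gives an explicit lower bound on the rate in which the width does not appear. We also correct a missing factor of two in the original statement.

## 1. Introduction

The training loss of a neural network often falls in steps, separated by long periods of little progress. Fukumizu and Amari [6] related these plateaux to the way small networks embed in larger ones. For univariate two-layer ReLU networks, Ainsworth and Shin [1, Theorem 3.1] gave a quantitative explanation. As long as no bias crosses a training point, one component of the residual is frozen and the other decays exponentially. The rate is positive whenever the outer coefficients are nonzero.

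Their proof has three algebraic parts. A change of basis, carried out in both directions, identifies a subspace and gives its dimension [1, Lemma A.1]. The Jacobian is then factored through a $2n\times 2n$ block matrix. Finally, a factor of that matrix is inverted, and the norms of its blocks are estimated [1, Lemma A.2]. We know of no other proof of the theorem.

Related nondegeneracy statements appear elsewhere. The rank of the Jacobian of a univariate shallow network is studied in [2, 8], and a Gauss–Newton matrix for continuous least squares is shown to be positive definite in [3].

This note makes the following contributions:

- The plateau theorem is proved for every width, data set and activation pattern, including empty cells and cells with one point (Theorem 3.1). Decay uses only the fact that each neuron is affine on each cell. Positivity uses only the neuron that opens the rightmost cell on which a given vector is nonzero.
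- Explicit bounds on the rates follow from one telescoping sum and a trace (Proposition 3.2). The theorem does not depend on them. They replace the bounds of [1, Lemma A.2] and yield convergence of the parameters (Corollary 3.3).

The kernel form of the residual equation and its integration are standard [5, 7], and are shared with [1]. The rightmost-cell argument and the telescoping sum adapt two classical facts about truncated powers: they form a triangular system, and the coefficients of a piecewise polynomial in that system are given by its jumps [4]. No result of [1] is used in the proofs. All quotations from [1] refer to the July 2020 preprint.

Section 2 fixes the model and section 3 states the results. Section 4 gives examples showing why the statements take the form they do. The appendices contain the proofs.

## 2. Model Problem

Given data $\{(x_k,y_k)\}_{k=1}^m$ with $x_1<\dots<x_m$, we train the network
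$$
f(x)=\sum_{j=1}^n c_j\,\phi(x-b_j),\qquad \phi(x)=\max\{x,0\},\qquad \phi'(x)=\mathbb I_{x>0}.
$$
To neuron $j$ we attach two vectors in $\mathbb R^m$, a step and a ramp:
$$
h_j=\big(\phi'(x_k-b_j)\big)_{k=1}^m,\qquad g_j=\big(\phi(x_k-b_j)\big)_{k=1}^m .
$$
The vector of predictions is $F=\sum_j c_jg_j$, and the loss is $\mathcal L=\frac12\|F-y\|^2$. The gradient flow for $\theta=(b,c)$ is
$$
\dot b_j=c_j\langle F-y,h_j\rangle,\qquad \dot c_j=-\langle F-y,g_j\rangle,\qquad j=1,\dots,n. \tag{2.1}
$$
A solution is a locally absolutely continuous curve satisfying (2.1) almost everywhere. The proof in [1] also uses (2.1) as an equation. Section 4.3 shows that it cannot be relaxed to a differential inclusion.

## 3. Gradient Flow Analysis

Let $A_k=\{j: b_j<x_k\}$ be the set of neurons active at $x_k$. Define the *cells* and their sizes by
$$
U_l=\{x_k:|A_k|=l\},\qquad u_l=|U_l|,\qquad l=0,\dots,n.
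$$
Write $\mu_l$ and $\sigma_l^2=u_l^{-1}\sum_{x\in U_l}(x-\mu_l)^2$ for the mean and variance of $U_l$. Both are taken to be zero for an empty cell.

A *stage* is an interval $[t_s,t_{s+1})$ on which all $u_l$ are constant. The cells are consecutive blocks of the data, so each $|A_k|$ is then constant. By continuity, $A_k(t)\subseteq A_k(t')$ for $t'$ near $t$. Hence $A_k$ is locally constant, and so constant, on the stage. We number the neurons so that $b_1(t_s)\le\dots\le b_n(t_s)$. Throughout the stage,
$$
(h_j,\,g_j)=\begin{cases}(1,\;x-b_j)&\text{on }U_l\text{ for }l\ge j,\\ (0,\;0)&\text{on }U_l\text{ for }l<j.\end{cases} \tag{3.1}
$$
Here and below, a vector in $\mathbb R^m$ is regarded as a function on the training points.

### 3.1. Plateau Phenomenon

For $l=1,\dots,n$, let $\hat e^b_l$ and $\hat e^c_l$ equal $1$ and $x-\mu_l$, respectively, on $U_l$, and zero elsewhere. Their span is
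$$
V=\{v\in\mathbb R^m:\ v=0\text{ on }U_0,\ \ v\text{ is affine on each }U_l\}.
$$
Write $\Pi_V$ and $\Pi_{V^\perp}$ for the orthogonal projections. If $V=\{0\}$, no neuron is active and nothing moves, so we assume $V\ne\{0\}$.

The rates are those of [1]. Let $M(t)$ consist of four lower triangular $n\times n$ blocks, whose $(l,j)$ entries for $j\le l$ are as shown:
$$
M(t)=\begin{bmatrix}\big[\sqrt{u_l}\,c_j\big]&\big[\sqrt{u_l}\,(\mu_l-b_j)\big]\\[2pt] 0&\big[\sqrt{u_l}\,\sigma_l\big]\end{bmatrix}.
$$
Then $\mathbf r_{\max}(t)$ and $\mathbf r_{\min}(t)$ are the squares of the largest and the $(\dim V)$-th largest singular values of $M(t)$. (The statement of [1, Lemma A.2] says "upper triangular", but the matrix derived and used in the proofs there is this one.)

**Theorem 3.1.** *Let $\theta$ solve (2.1), and let $[t_s,t_{s+1})$ be a stage. Then $Q_0=\frac12\|\Pi_{V^\perp}(F-y)\|^2$ is constant on the stage, and for $t\in[t_s,t_{s+1})$,*
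$$
\big(\mathcal L(t_s)-Q_0\big)\,e^{-2\int_{t_s}^t\mathbf r_{\max}}\ \le\ \mathcal L(t)-Q_0\ \le\ \big(\mathcal L(t_s)-Q_0\big)\,e^{-2\int_{t_s}^t\mathbf r_{\min}}. \tag{3.2}
$$
*Moreover, $\mathbf r_{\min}(t)>0$ provided that $c_l(t)\ne0$ for every $l\ge1$ with $u_l>0$.*

*Proof.* See Appendix A. ∎

The statement in [1] omits the factor 2 from both exponents, although the last display of its proof contains it. The upper bound in (3.2) implies the one printed there. The printed lower bound is false without the factor (section 4.1). The positivity assertion above is slightly stronger than in [1], since it places no condition on neurons whose cells are empty.

### 3.2. Explicit Rates and Convergence

Let $\kappa$ be the smallest nonzero number among $u_l$ and $u_l\sigma_l^2$, $1\le l\le n$. At each time, put
$$
c_{\min}=\min_{l\ge1,\ u_l>0}|c_l|,\qquad c_{\max}=\max_l|c_l|,\qquad d=x_m-\min_j b_j .
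$$

**Proposition 3.2.** *At every time in a stage,*
$$
\frac{\kappa}{4}\cdot\frac{c_{\min}^2}{1+c_{\min}^2+d^2}\ \le\ \mathbf r_{\min}\ \le\ \mathbf r_{\max}\ \le\ (c_{\max}^2+d^2)\sum_{l=1}^n l\,u_l .
$$

*Proof.* See Appendix B. ∎

For comparison, [1, Lemma A.2] states that
$$
\mathbf r_{\min}\ge\frac{\min_{l\ge1,\,u_l\ge2}u_l\min\{1,\sigma_l^2\}}{4\big(1+(\min_l c_l^2)^{-1}+4n^2(x_m-x_1)^2\big)} . \tag{3.3}
$$
This can fail when a coefficient is small (section 4.2). Proposition 3.2 implies (3.3) when $c_{\min}\ge1/(2n)$, no bias lies to the left of $x_1$, and no cell is a single point. It also removes the factor $n^2$. Its upper bound implies that of [1] whenever no bias lies to the left of $x_1$.

The bounds are used in [1, Theorem 3.3] to treat a stage that never ends. Proposition 3.2 serves the same purpose.

**Corollary 3.3.** *Suppose that $t_{s+1}=\infty$ and $\liminf_{t\to\infty}c_{\min}(t)>0$. Then $\theta(t)$ converges and $F(t)\to\Pi_Vy$. The limit is a stationary point of (2.1) with the vectors $h_j$ of the stage held fixed.*

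*Proof.* See Appendix C. ∎

## 4. Examples

Each example has one neuron, with parameters $(b,c)$.

### 4.1. The Factor of Two

Take the single datum $(1,0)$, with $b(0)=0$ and $c(0)=1$. The solution of (2.1) is $c=1-b=(1+2t)^{-1/2}$. Here $Q_0=0$ and $\mathbf r_{\min}=\mathbf r_{\max}=2/(1+2t)$, while $\mathcal L(t)=\mathcal L(0)(1+2t)^{-2}$. Both inequalities in (3.2) are therefore equalities. Without the factor 2, the lower bound would read $(1+2t)^{-1}\le(1+2t)^{-2}$, which fails for all $t>0$.

### 4.2. Small Coefficients

Take training points $-1,1,3$ and $b=0$. Then $u_1=2$ and $\sigma_1=1$, so (3.3) asserts that $\mathbf r_{\min}\ge c^2/(2+130c^2)$. However,
$$
M=\sqrt2\begin{bmatrix}c&2\\0&1\end{bmatrix},
$$
and the vector $w=(1,-2)^T$ gives $\mathbf r_{\min}\le\|M^Tw\|^2/\|w\|^2=2c^2/5$. This contradicts (3.3) when $0<c^2<1/260$.

### 4.3. Filippov Solutions

Take $x=(0,1,2)$, $y=(-2,3,1)$ and $(b,c)=(0,1)$. The right side of (2.1) tends to $(1,0)$ as $b\uparrow0$, and to $(-1,0)$ as $b\downarrow0$. The constant curve is thus a Filippov solution, although it does not satisfy (2.1). Along it, $\mathcal L=9/2$, $Q_0=2$, and $\mathbf r_{\min}$ is a positive constant. The decay estimate therefore does not extend to all Filippov solutions.

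## 5. Conclusion

The plateau theorem rests on two consequences of (3.1). Every neuron is affine on every cell, so the predictions stay in a fixed space $V$ and the loss cannot fall below $\frac12\operatorname{dist}(y,V)^2$. Every nonzero vector of $V$ is detected by the neuron that opens its rightmost cell, so the rest of the loss decays when the coefficients are nonzero.

## Appendix A. Proof of Theorem 3.1

By (3.1), the vectors $h_j$, $g_j$ and $F$ lie in $V$. The positive semidefinite matrix
$$
K(t)=\sum_{j=1}^n\big(c_j^2\,h_jh_j^T+g_jg_j^T\big)
$$
therefore maps $V$ into itself and vanishes on $V^\perp$. Let $\lambda_-(t)$ and $\lambda_+(t)$ be its smallest and largest eigenvalues on $V$. They are continuous in $t$. We prove the theorem with these rates, and then check that they equal $\mathbf r_{\min}$ and $\mathbf r_{\max}$.

*Decay.* Put $z=F-\Pi_Vy\in V$. The splitting $F-y=z-\Pi_{V^\perp}y$ is orthogonal. Hence $Q_0=\frac12\|\Pi_{V^\perp}y\|^2$ is constant, and $\mathcal L-Q_0=\frac12\|z\|^2$. By (3.1) and (2.1),
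$$
\dot z=\sum_j\big(\dot c_j\,g_j-c_j\dot b_j\,h_j\big)=-K(F-y)=-Kz .
$$
Thus, almost everywhere,
$$
-2\lambda_+\|z\|^2\le\frac{d}{dt}\|z\|^2\le-2\lambda_-\|z\|^2 .
$$
So $\|z\|^2e^{2\int_{t_s}^t\lambda_+}$ is nondecreasing and $\|z\|^2e^{2\int_{t_s}^t\lambda_-}$ is nonincreasing. This gives (3.2).

*Positivity.* Let $0\ne v\in V$, and let $U_l$ be the rightmost cell on which $v$ is not identically zero. Then $l\ge1$ and $u_l>0$, so $c_l\ne0$. Write $v=\alpha+\beta(x-b_l)$ on $U_l$. The vectors $h_l$ and $g_l$ vanish to the left of $U_l$, and $v$ vanishes to its right. Therefore
$$
\alpha\langle v,h_l\rangle+\beta\langle v,g_l\rangle=\sum_{x_k\in U_l}v_k^2>0 .
$$
One of the two inner products is nonzero, so $v^TKv\ge c_l^2\langle v,h_l\rangle^2+\langle v,g_l\rangle^2>0$. Hence $\lambda_->0$.

*Agreement of the rates.* We have $K=JJ^T$, where $J=[c_1h_1,\dots,c_nh_n,g_1,\dots,g_n]$. By (3.1),
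$$
c_jh_j=\sum_{l\ge j}c_j\hat e^b_l,\qquad g_j=\sum_{l\ge j}\big((\mu_l-b_j)\hat e^b_l+\hat e^c_l\big).
$$
The vectors $\hat e^b_l$, $\hat e^c_l$ are mutually orthogonal, with norms $\sqrt{u_l}$ and $\sqrt{u_l}\,\sigma_l$. So $J^TJ=M^TM$, and the nonzero eigenvalues of $K$ are the squares of the nonzero singular values of $M$, with multiplicity. Since $K$ vanishes on $V^\perp$, its eigenvalues on $V$ are its $\dim V$ largest ones. Thus $\lambda_-=\mathbf r_{\min}$ and $\lambda_+=\mathbf r_{\max}$. ∎

## Appendix B. Proof of Proposition 3.2

A point of $U_l$ contributes at most $l(c_{\max}^2+d^2)$ to the trace of $K$. This gives the upper bound.

For the lower bound, we may assume $c_{\min}>0$. Discard the neurons with $u_l=0$ and renumber the others. This preserves $V$, $\kappa$ and $c_{\min}$, and can only decrease $v^TKv$. The remaining biases and the means $\mu_l$, $l\ge1$, all lie in $[x_m-d,x_m]$.

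Let $0\ne v\in V$. On $U_l$, write $v$ as $p_l(x)=\alpha_l+\beta_l(x-\mu_l)$, taking $\beta_l=0$ if $u_l=1$, and $\alpha_0=\beta_0=0$. With $N=\sum_l(\alpha_l^2+\beta_l^2)$,
$$
\|v\|^2=\sum_lu_l(\alpha_l^2+\sigma_l^2\beta_l^2)\ge\kappa N .
$$
Let $q_l=p_l-p_{l-1}$, an affine function of slope $q_l'=\beta_l-\beta_{l-1}$. Telescoping and (3.1) give
$$
v=\sum_{l\ge1}\big(q_l(b_l)\,h_l+q_l'\,g_l\big). \tag{B.1}
$$
Since $p_l(b_j)^2\le(1+d^2)(\alpha_l^2+\beta_l^2)$ for all $l$ and $j$, we have
$$
\sum_lq_l(b_l)^2\le4(1+d^2)N,\qquad \sum_l(q_l')^2\le4N .
$$
Take the inner product of (B.1) with $v$ and apply the Cauchy–Schwarz inequality:
$$
\|v\|^4\le v^TKv\,\sum_l\Big(\frac{q_l(b_l)^2}{c_l^2}+(q_l')^2\Big)\le v^TKv\cdot4\Big(\frac{1+d^2}{c_{\min}^2}+1\Big)\frac{\|v\|^2}{\kappa}.
$$
By Appendix A, $\mathbf r_{\min}$ is the minimum of $v^TKv/\|v\|^2$ over nonzero $v\in V$, so the bound follows. ∎

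## Appendix C. Proof of Corollary 3.3

We use the path-length argument of Łojasiewicz [9]. Let $\rho=\|z\|$. By (2.1) and Appendix A,
$$
-\rho\dot\rho=z^TKz=\|\dot\theta\|^2,\qquad \|\dot\theta\|\ge\sqrt{\mathbf r_{\min}}\,\rho .
$$
If $\rho$ ever vanishes, then $z=0$ and $\theta$ is constant from that time on. Otherwise, Proposition 3.2 provides $\gamma>0$ such that $\sqrt{\mathbf r_{\min}}\ge\gamma/(1+\|\theta\|)$ for large $t$. For almost all such $t$,
$$
-\dot\rho\ \ge\ \frac{\gamma\|\dot\theta\|}{1+\|\theta\|}\ \ge\ \gamma\,\frac{d}{dt}\log(1+\|\theta\|).
$$
Integration shows that $\theta$ is bounded. The first inequality then shows that its path has finite length, so $\theta$ converges. Boundedness also keeps $\mathbf r_{\min}$ away from zero for large $t$, so $z\to0$ by (3.2).

In either case, the limiting residual is $-\Pi_{V^\perp}y$. It is orthogonal to each $h_j$ of the stage and to the limit of each $g_j$, which gives stationarity. ∎

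## References

[1] M. Ainsworth and Y. Shin, *Plateau phenomenon in gradient descent training of ReLU networks: Explanation, quantification and avoidance*, arXiv:2007.07213, 2020.

[2] J. Bona-Pellissier, F. Malgouyres, and F. Bachoc, *Geometry-induced regularization in deep ReLU neural networks*, arXiv:2402.08269, 2024.

[3] Z. Cai, T. Ding, M. Liu, X. Liu, and J. Xia, *A structure-guided Gauss–Newton method for shallow ReLU neural network*, arXiv:2404.05064, 2024.

[4] C. de Boor, *A Practical Guide to Splines*, Springer, New York, 1978.

[5] S. S. Du, X. Zhai, B. Póczos, and A. Singh, *Gradient descent provably optimizes over-parameterized neural networks*, in International Conference on Learning Representations, 2019.

[6] K. Fukumizu and S. Amari, *Local minima and plateaus in hierarchical structures of multilayer perceptrons*, Neural Networks, 13 (2000), pp. 317–327.

[7] A. Jacot, F. Gabriel, and C. Hongler, *Neural tangent kernel: Convergence and generalization in neural networks*, in Advances in Neural Information Processing Systems, 2018.

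[8] K. Karhadkar, M. Murray, H. Tseran, and G. Montúfar, *Mildly overparameterized ReLU networks have a favorable loss landscape*, arXiv:2305.19510, 2023.

[9] S. Łojasiewicz, *Sur les trajectoires du gradient d'une fonction analytique*, in Seminari di Geometria 1982–1983, Università di Bologna, 1984, pp. 115–117.
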